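# Gain Ratio with Multi-Way Branching Competes with the Best Decision Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

A top-down decision tree learner must weigh the improvement offered by a branch against the share of the tree that the branch uses up. Boosting analyses support a price logarithmic in the number of branches, but they do not compare the resulting tree with the best tree available. We make that comparison for naive Bayes distributions, with any number of discrete or continuous attributes and with no weak learning hypothesis. We prove that greedy multi-way growth by Quinlan's gain ratio comes within $\epsilon$ of the best tree with $s$ leaves using $s^{O(\log c/\epsilon^3)}$ leaves, where $c$ is the number of classes. Conversely, the entropy of the branch is, up to a constant factor, the only continuous price that gives a polynomial bound. Every price that depends only on the number of branches can require $2^{\Omega(s)}$ leaves. So can the gain ratio if continuous attributes are limited to binary branches.

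## 1 Introduction

Decision trees are usually grown greedily. The learner scores the branching functions available at a leaf, installs the best one, and repeats. Since a tree must be small to generalize or to be read, the aim is to do about as well as the best tree of a given size.

The most general theory of greedy growth measures something else. Kearns and Mansour [11] proved that it is a boosting algorithm: if every leaf offers a weakly informative branch, the error tends to zero at a guaranteed rate. Mansour and McAllester [13] extended this to multi-way branches. They treated size as a budget and asked what a branch should be charged. They showed that a charge of about $\ln k$ for a $k$-way branch preserves the binary guarantee. Their stated aim was to exploit options better than those the weak learning hypothesis promises, but their theorem does not say how much of the available benefit the learner collects.

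Comparisons with the best tree need an assumption, since parity hides all information from single attributes. Fiat and Pechyony [8] proved that greedy growth is optimal for certain read-once and threshold functions under the uniform distribution. Brutzkus, Daniely and Malach [6] treated juntas under smoothed product distributions. The closest result to ours is due to Blanc, Lange and Tan [3]. For monotone targets under the uniform distribution, greedy growth comes within $\epsilon$ of the best tree of size $s$ using $s^{\tilde O(\log s/\epsilon^2)}$ leaves, and the quasi-polynomial dependence is necessary there.

We assume that the attributes are independent given the class. They may have arbitrary ranges and distributions, and the Bayes error is unrestricted. Chen, Hassani, Karbasi and Krause [7] studied information gain in this model. They compared it with the best tree of a given *depth*, with a bound that depends on a noise parameter. Size behaves differently, because a tree with $s$ leaves can have depth $s-1$.

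In this model the question of what to charge has a sharp answer. Dividing the gain by the entropy of the branch, which is Quinlan's gain ratio [15], gives a tree of size polynomial in $s$ for each fixed accuracy and number of classes. A continuous price gives such a bound *only if* it is within a constant factor of the entropy. The price $\ln k$ is therefore right for balanced branches, but no function of $k$ alone is right for all branches. Multi-way branching is also necessary. With binary thresholds the greedy tree can be exponentially larger than the best tree, even though the best tree uses only binary thresholds.

## 2 Preliminaries

Let $\mu$ be a distribution on pairs $(x,y)$, where $x\in\mathcal X_1\times\cdots\times\mathcal X_n$ and $y$ is one of $c\ge2$ classes. We call $\mu$ *naive Bayes* if the attributes $x_1,\dots,x_n$ are independent given $y$. For any $\mu$, let $\tilde\mu$ be the naive Bayes distribution that gives each pair $(x_j,y)$ the same law as $\mu$ does. Define $D(\mu)=\mathrm{KL}(\mu\|\tilde\mu)$. This is the minimum of $\mathrm{KL}(\mu\|\nu)$ over naive Bayes distributions $\nu$. Entropies are in nats.

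The class of branching functions is $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_n$. Each $h\in\mathcal H_j$ maps $\mathcal X_j$ to a finite set of size $k_h\ge2$. The sets $\{x:h(x)=i\}$ are its *cells*. We let $d\ge1$ bound the VC dimension of the family of all cells. This parameter matters only for sample size.

We identify a node of a tree with the set of instances reaching it. This set is a box $v=v_1\times\dots\times v_n$, and $p_v$ denotes its probability. We write $L(T)$ for the set of leaves of $T$, $|T|$ for their number, and $\mathrm{err}(T)$ for the error under $\mu$. The infimum of the error over $\mathcal H$-trees with at most $s$ leaves is $\mathrm{opt}_s$. A *pruning* of $T$ is obtained by turning some internal nodes into leaves.

We call $\mathcal H$ *closed* if, whenever a tree with $k$ leaves uses only $\mathcal H_j$, the partition it induces on $\mathcal X_j$ is trivial or is induced by a single $h\in\mathcal H_j$ with $k_h\le k$. This holds for Boolean attributes and for categorical attributes with one branch per value. It also holds for categorical attributes with all groupings of values, and for real attributes with all partitions into intervals. It fails for real attributes with binary thresholds only.

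## 3 Index Functions and Prices

For a node $v$ and a branching function $h$, the *gain* $\Delta(v,h)$ is the index of the class distribution at $v$ minus the average index at the children. Unless we say otherwise the index is entropy, so $\Delta(v,h)$ is the mutual information of $y$ and $h(x)$ given $x\in v$.

Let $r(v,h)$ be the vector of nonzero probabilities of the cells of $h$ given $v$. We call $h$ *nontrivial* at $v$ if this vector has at least two entries. We write $H(r)$ for the entropy of a probability vector $r$, and $H(v,h)$ for $H(r(v,h))$. If $h_v$ labels the internal node $v$ of a tree $T$, the chain rule gives

$$\sum_v p_v\Delta(v,h_v)\le\ln c,\qquad \sum_v p_vH(v,h_v)=\sum_{\ell\in L(T)}p_\ell\ln\frac1{p_\ell}\le\ln|T|. \tag{1}$$

**Definition 1** *A price is a positive function $G$ on probability vectors with at least two entries, all nonzero. It is continuous if it is continuous on the vectors of each length. Its distortion is*
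$$R(G)=\frac{\sup_r G(r)/H(r)}{\inf_r G(r)/H(r)}\in[1,\infty].$$

The usual criteria maximize $\Delta/G$. The Gini criterion of CART [5], information gain, and the criterion of [11] take $G=1$. The procedure of [13] takes $G=g(k)$ for a curve $g$ that behaves like $\ln k$. All of these have infinite distortion. The gain ratio takes $G=H$ and has distortion one. Growth by a ratio of improvement to rate has also been used for vector quantizers [17].

## 4 Statement of the Main Theorem

Given an integer target size $N$, put $\tau=N^{-1/2}$ and $\lambda=\tau\ln c$. For $h$ nontrivial at $v$ define

$$\mathrm{score}(v,h)=\frac{\Delta(v,h)-\lambda(k_h-1)}{G(r(v,h))}.$$

The small linear charge plays the role of the acceptability condition in [13]. C4.5 also subtracts a penalty from the gain of a continuous attribute [16]. The *priced growth procedure* is the following.

$T\leftarrow$ the tree with one leaf
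**WHILE** some leaf $\ell$ has $p_\ell\ge\tau$ and a branching function of positive score **DO**
$\qquad h\leftarrow\mathrm{argmax}_h\ \mathrm{score}(\ell,h)$
$\qquad$ replace $\ell$ by a branch on $h$
**END-WHILE**

Each leaf is labeled with its most probable class. The procedure can be run on $\mu$ or on the empirical distribution of a sample. We assume that the maxima are attained, as they are on a sample.

**Theorem 4.1** *Let $\mathcal H$ be closed and let $R=R(G)$ be finite. Let $s\ge2$, $0<\epsilon\le1$ and*
$$N\ge s^{2000R\ln c/\epsilon^3}.$$
*For every distribution $\mu$, the priced growth procedure produces a tree $T$ with $|T|\le N$ and*
$$\mathrm{err}(T)\le\mathrm{opt}_s+\epsilon+\sqrt{D(\mu)/2}.$$
*In particular, $\mathrm{err}(T)\le\mathrm{opt}_s+\epsilon$ for every naive Bayes distribution. This holds when the procedure is run on $\mu$. A sample of size $O(c^4N^3(dN\ln N+\ln(c/\zeta)))$ suffices for it to hold with probability $1-\zeta$.*

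The size bound does not depend on the number of attributes or on their distributions. The procedure is not told $s$ or $\epsilon$.

The proof needs only that a branch of score at least $\rho=\epsilon^2/(320\ln s)$ be chosen whenever one exists. For $G=H$ and interval branches, dynamic programming on the sorted sample finds such a branch, since $\Delta-\lambda(k_h-1)-\rho H$ is a constant plus a sum over intervals. The guarantee is then attainable in time polynomial in $n$ and the sample size.

We now state the converse, for two classes. A *smooth index* is a function $I:[0,1]\to[0,1]$ with a continuous negative second derivative on $(0,1)$. Entropy, the Gini index and $2\sqrt{q(1-q)}$ are smooth. A tree is *$(I,G,\lambda)$-greedy* if the branch at every internal node has maximal, nonnegative score, computed from $\mu$ with index $I$. This allows any order of growth, any stopping rule and any pruning.

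**Theorem 4.2** *Let $I$ be a smooth index and $G$ a continuous price. In each case below there are arbitrarily large $s$ and two-class naive Bayes distributions with $\mathrm{opt}_s\le1/10$ on which every $(I,G,\lambda)$-greedy tree $T$ with $\mathrm{err}(T)<1/5$ has the stated size.*

*(a) For any $0<b<R(G)$, we have $|T|\ge s^{b/9000}$. Here $\mathcal H$ is closed and $0\le\lambda\le s^{-1/2}$.*

*(b) If $G$ depends only on the number of branches, then $|T|\ge2^{\Omega(s)}$. Here there are $O(s)$ attributes, all Boolean, and $\lambda\ge0$ is arbitrary.*

*(c) If real attributes are limited to binary thresholds, then $|T|\ge2^{\Omega(s^2)}$. Here one attribute is real, the others are Boolean, and $\lambda\ge0$ is arbitrary.*

Call a price *competitive* if for every $\epsilon$ there is a $C\ge1$ such that the procedure, run on $\mu$ with $N\ge s^C$, achieves error $\mathrm{opt}_s+\epsilon$. This must hold for all $s\ge2$, all closed $\mathcal H$ and all two-class naive Bayes $\mu$. Theorems 4.1 and 4.2(a) give the following.

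**Corollary 4.3** *A continuous price is competitive if and only if it is within a constant factor of the entropy. For $\epsilon=1/20$ the best exponent is $\Theta(R(G))$.*

We do not claim that the power $\epsilon^{-3}$ is optimal. Proposition 6.2 shows that the exponent for the gain ratio must grow at least as fast as $1/\epsilon$. Section 7 gives a version of Theorem 4.1 for regression.

## 5 Proof of Theorem 4.1

We first show that most instances reach a node where no single branch has a good gain ratio. We then show that no small tree is useful at such a node. Scaling $G$ does not change the procedure, so we assume $H/R\le G\le H$.

**Lemma 5.1** *Let $T$ be grown on any distribution, with all quantities measured under that distribution. Then $|T|\le N$. For every $\rho>0$ there is a pruning $T'$ of $T$ whose leaves with $p_\ell<\tau$ have total probability at most $R\ln c/(\rho\ln(1/\tau))$, and whose other leaves satisfy*
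$$\Delta(\ell,h)\le\rho H(\ell,h)+\lambda(k_h-1)\quad\text{for all }h\in\mathcal H.$$

**Proof:** A branch $h$ installed at $v$ adds $k_h-1$ leaves and has $p_v\Delta(v,h)>\tau\lambda(k_h-1)=(k_h-1)\ln c/N$. By (1), $|T|-1<N$.

Obtain $T'$ by stopping each path at the first node that has probability below $\tau$ or has no branch of score at least $\rho$. Every leaf of $T$ is such a node. The inequality at leaves with $p_\ell\ge\tau$ follows from $G\le H$, and holds trivially for trivial $h$.

Each internal node of $T'$ has $\Delta\ge\rho G\ge\rho H/R$. So by (1) the entropy of the leaves of $T'$ is at most $R\ln c/\rho$. A leaf with $p_\ell<\tau$ contributes at least $p_\ell\ln(1/\tau)$ to this entropy. $\square$

Discarding improbable leaves is a standard way to pass from entropy to size; see [1] for a recent use.

The next lemma bounds what a tree reveals by a sum over attributes. Related chain rules for Hellinger distance appear in [9, 10]. We need one term per attribute, however often the attribute is tested, with all expectations taken under a single measure.

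Let $P=\prod_jP_j$ and $Q=\prod_jQ_j$ be product distributions, with each $Q_j$ absolutely continuous with respect to $P_j$. We ignore boxes of $P$-probability zero. For a box $v$ put $M_j(v)=Q_j(v_j)/P_j(v_j)$ and $M(v)=\prod_jM_j(v)$. For a tree $U$ define

$$F(U)=\frac12\sum_{v\in L(U)}P(v)\Big(1-\sqrt{M(v)}\Big)^2,\qquad F_j(U)=\frac12\sum_{v\in L(U)}P(v)\Big(1-\sqrt{M_j(v)}\Big)^2.$$

**Lemma 5.2** *Every $\mathcal H$-tree $U$ satisfies $F(U)\le40\sum_jF_j(U)$.*

**Proof:** Write $S=\sum_jF_j(U)$. Over the leaves of any tree, $P(v)M(v)$ sums to one. So does $P(v)M_j(v)$, which is the probability of $v$ when the factor $P_j$ is replaced by $Q_j$. Hence $F=1-\sum P\sqrt M$ and $F_j=1-\sum P\sqrt{M_j}$.

Suppose a leaf $v$ is split on attribute $j$. Define
$$a_v=1-\sum_{u}\sqrt{\frac{P_j(u_j)}{P_j(v_j)}\cdot\frac{Q_j(u_j)}{Q_j(v_j)}}\ \ge0,$$
where $u$ ranges over the children, and take $a_v=0$ if $Q_j(v_j)=0$. The split increases $F$ by $P(v)\sqrt{M(v)}\,a_v$ and increases $F_j$ by $P(v)\sqrt{M_j(v)}\,a_v$. It leaves every other $F_i$ unchanged.

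Obtain $U'$ by stopping each path of $U$ at the first node where $M\ge4$ or some $M_j\le1/4$. At internal nodes of $U'$ we have $\sqrt M\le4\sqrt{M_j}$ for all $j$. Summing the increments gives
$$F(U')\le4\sum_jF_j(U')\le4S.$$
By the definition of $F_j$, the leaves of $U'$ with $M_j\le1/4$ have total $P$-probability at most $8F_j(U')$. So those with some $M_j\le1/4$ have total probability at most $8S$.

The leaves of $U$ below a leaf $v$ of $U'$ contribute at most $(P(v)+Q(v))/2=P(v)(1+M(v))/2$ to $F(U)$. If $M(v)\ge4$, then $1+M(v)\le5(1-\sqrt{M(v)})^2$, so this is at most five times the contribution of $v$ to $F(U')$. If $M(v)<4$ and some $M_j(v)\le1/4$, it is at most $5P(v)/2$. Every remaining $v$ is a leaf of $U$. Therefore $F(U)\le5F(U')+20S\le40S$. $\square$

**Lemma 5.3** *Let $\mathcal H$ be closed. Let $\nu$ be a distribution with class probabilities $w_y$ under which, at the root, $\Delta(h)\le\rho H(h)+\kappa(k_h-1)$ for every $h$, where $\rho,\kappa\ge0$. Then every labeled tree $U$ with at most $s$ leaves has accuracy at most*
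$$\max_yw_y+\sqrt{40(\rho\ln s+\kappa s)}+\sqrt{D(\nu)/2}.$$

**Proof:** The hypothesis involves one attribute at a time, so it also holds for $\tilde\nu$. By Pinsker's inequality, passing from $\nu$ to $\tilde\nu$ changes the accuracy by at most $\sqrt{D(\nu)/2}$. We may therefore assume that $\nu$ is naive Bayes. We also discard classes of probability zero.

Let $Q^y=\prod_jQ^y_j$ be the law of $x$ in class $y$. Let $P_j=\sum_yw_yQ_j^y$ and $P=\prod_jP_j$. Write $F^y$ and $F^y_j$ for the quantities of Lemma 5.2 with $Q=Q^y$.

Fix all attributes except the $j$th. Then $U$ reduces to a tree over $\mathcal H_j$, which induces a partition $\pi_j$ of $\mathcal X_j$. This tree has at most $1+s_j$ leaves, where $s_j$ is the sum of $k_h-1$ over the nodes of $U$ that test attribute $j$. Note that $\sum_js_j=|U|-1<s$. Since $\mathcal H$ is closed,
$$\Delta(\pi_j)\le\rho H(\pi_j)+\kappa s_j.$$

Now draw the fixed attributes from $P$. The set $v_j$ is a cell of $\pi_j$ on account of the leaf $v$ with probability $\prod_{i\ne j}P_i(v_i)$. Thus for any function $\phi$ on subsets of $\mathcal X_j$,

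$$\sum_{v\in L(U)}P(v)\phi(v_j)=\mathbb E\sum_{A\in\pi_j}P_j(A)\phi(A). \tag{2}$$

Taking $\phi(A)=\ln(1/P_j(A))$ and summing over $j$ gives
$$\sum_j\mathbb E\,H(\pi_j)=\sum_{v\in L(U)}P(v)\ln\frac1{P(v)}\le\ln s.$$
Consequently

$$\sum_j\mathbb E\,\Delta(\pi_j)\le\rho\ln s+\kappa s. \tag{3}$$

A second use of (2) gives
$$F_j^y(U)=\mathbb E\Big[1-\sum_{A\in\pi_j}\sqrt{P_j(A)Q_j^y(A)}\Big]\le\frac12\,\mathbb E\sum_{A\in\pi_j}Q^y_j(A)\ln\frac{Q_j^y(A)}{P_j(A)},$$
where the inequality applies $1-z\le-\ln z$ to $z=\sqrt{P_j(A)/Q^y_j(A)}$. The average of the right side over $y$ is $\frac12\mathbb E\,\Delta(\pi_j)$. By Lemma 5.2 and (3),
$$\sum_yw_yF^y(U)\le20(\rho\ln s+\kappa s).$$

By the Cauchy–Schwarz inequality, the distributions that $P$ and $Q^y$ induce on the leaves of $U$ are within total variation distance $\sqrt{2F^y(U)}$. So the accuracy of $U$ is
$$\sum_yw_yQ^y(U(x)=y)\le\sum_yw_yP(U(x)=y)+\sum_yw_y\sqrt{2F^y(U)}.$$
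The first sum on the right is at most $\max_yw_y$, because $P$ does not depend on $y$. By concavity, the second is at most $\sqrt{40(\rho\ln s+\kappa s)}$. $\square$

We now complete the proof of Theorem 4.1. Hats denote quantities under the distribution on which the procedure is run. Put $\xi=\tau^3/(200c^2)$. Call that distribution *accurate* if, for every intersection $B$ of at most $N$ cells and every class $i$, it gives the events $\{x\in B\}$ and $\{x\in B,\ y=i\}$ probabilities within $\xi$ of their true values.

The distribution $\mu$ itself is accurate. The sets $B$ have VC dimension $O(dN\ln N)$ [4]. For a family of events of VC dimension $V$, a sample of size $O((V+\ln(1/\zeta))/\xi^2)$ estimates all their probabilities within $\xi$ with probability $1-\zeta$ [2]. A union bound over $c+1$ families shows that a sample of the stated size is accurate with probability $1-\zeta$. We assume accuracy from here on.

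Apply Lemma 5.1 with $\rho=\epsilon^2/(320\ln s)\le1$. Call a leaf of $T'$ *heavy* if $\hat p_\ell\ge\tau$. At a heavy leaf, the conditional probability of each class, cell, or pair of a class and a cell is estimated within $2\xi/\tau=(\tau/(10c))^2$. For $u,v\in[0,1]$ with $|u-v|\le1/2$ we have $|u\ln u-v\ln v|\le\sqrt{|u-v|}$. The gain of a $k$-way branch is a signed sum of $c+k+ck$ such terms, and its entropy has $k$ terms. Hence
$$|\Delta-\hat\Delta|+\rho|H-\hat H|\le(c+2k+ck)\frac{\tau}{10c}\le\frac{(k-1)\tau}{2}\le\lambda(k-1).$$
So the conditional distribution $\mu_\ell$ at each heavy leaf satisfies the hypothesis of Lemma 5.3 with $\kappa=2\lambda$.

We may assume that $D(\mu)$ is finite. Conditioning a naive Bayes distribution on a box leaves it naive Bayes. By the chain rule for relative entropy,
$$\sum_{\ell\in L(T')}p_\ell D(\mu_\ell)\le\sum_{\ell\in L(T')}p_\ell\,\mathrm{KL}\big(\mu_\ell\,\|\,\tilde\mu(\cdot\mid\ell)\big)\le D(\mu).$$

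The leaves of $T'$ that are not heavy have true probability at most $R\ln c/(\rho\ln(1/\tau))+N\xi$. The labels of $T$ lose at most $2N\xi$ against its best labels, and the best labeling of $T$ is at least as good as the best labeling of $T'$. Let $U$ be any tree with at most $s$ leaves. Applying Lemma 5.3 to $U$ at each heavy leaf and averaging gives

$$\mathrm{err}(T)\le\mathrm{err}(U)+\frac{R\ln c}{\rho\ln(1/\tau)}+\sqrt{40(\rho\ln s+2\lambda s)}+3N\xi+\sqrt{D(\mu)/2}.$$

By assumption $\ln(1/\tau)\ge1000R\ln c\,\ln s/\epsilon^3$, so the second term is at most $0.32\epsilon$. The same assumption gives $\tau\le\epsilon^2/(640\,s\ln c)$. The third term is therefore at most $\sqrt{\epsilon^2/8+\epsilon^2/8}=\epsilon/2$, and $3N\xi\le\tau\le\epsilon/10$. These three terms sum to less than $\epsilon$. $\square$

The learner's own branches need not depend on one attribute, since the proof uses only that their cells are boxes. Suppose the attributes fall into unknown groups of size at most $t$, independent given the class but arbitrary within each group. Allow every tree on at most $t$ attributes as a single multi-way branch, and regard each group as one attribute in the analysis. Theorem 4.1 then holds with no dependence term and with the same size bound.

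## 6 Proof of Theorem 4.2

Each construction has useful attributes, which admit a small accurate tree, and decoys, which the learner prefers. The two classes are equally likely, and $q$ denotes the probability of class 1 at a node.

Fix a probability vector $r$ with nonzero entries, and a vector $u$ with $\sum_iu_i=0$ and $\sum_iu_i^2/r_i=1$. An attribute of *type* $(r,\eta)$ takes value $i$ with probability $r_i+\eta u_i$ in class 1 and $r_i-\eta u_i$ in class 0. Its only branching function has one branch per value.

When such an attribute is first tested, value $i$ has probability $\bar r_i=r_i+(2q-1)\eta u_i$ and moves $q$ by $2q(1-q)\eta u_i/\bar r_i$. The move has mean zero. As $\eta\to0$, uniformly for $q\in[1/4,3/4]$, its variance and the gain satisfy

$$\sigma^2=(4+o(1))\,q^2(1-q)^2\eta^2,\qquad\Delta=\big(\tfrac12|I''(q)|+o(1)\big)\sigma^2. \tag{4}$$

The entropy and price of the branch tend to $H(r)$ and $G(r)$.

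We always use $m=\lceil2/\delta^2\rceil$ decoys of type $(r',\delta)$, with $r'$ fixed and $\delta$ sufficiently small. Call a node *open* if $q\in[1/4,3/4]$ and its path tests fewer than $m$ decoys and nothing else.

**Lemma 6.1** *If every open internal node of $T$ tests a new decoy and $\mathrm{err}(T)<1/5$, then $\ln|T|\ge H(r')/(45\delta^2)$.*

**Proof:** Stop each path at the first node that is not open, and let $t$ be the expected depth of the resulting pruning. By (4), each step has variance at most $\delta^2/3$. So $\mathbb E(q-1/2)^2\le t\delta^2/3$ at the leaves of the pruning. By Markov's inequality, the probability of ending at a node that is not open is at most $16t\delta^2/3+t/m\le6t\delta^2$.

An open leaf of the pruning is a leaf of $T$ with conditional error at least $1/4$. Hence $6t\delta^2>1/5$. Each step has entropy at least $2H(r')/3$, so (1) gives $\ln|T|\ge2tH(r')/3\ge H(r')/(45\delta^2)$. $\square$

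**Proof of (a):** Choose $r$ and $r'$ with $G(r)/H(r)\ge b\,G(r')/H(r')$. Use $K=\lceil40/\eta^2\rceil$ useful attributes of type $(r,\eta)$. Put $\delta^2=2\eta^2G(r')/G(r)$ and $s=\lfloor e^{100H(r)/\eta^2}\rfloor$, and let $\eta$ be small.

The sum of $u_{x_j}/r_{x_j}$ over the useful attributes has mean $\pm K\eta$ in the two classes and variance at most $2K$. By Chebyshev's inequality its sign has error at most $1/20$.

Consider the tree that reads these attributes in order and outputs this sign, but stops early if the product of the observed $r_{x_j}$ falls below $e^{-2KH(r)}$. In each class, $\sum_j\ln(1/r_{x_j})$ has mean $K(H(r)+o(1))$ and variance $O(K)$. So the probability of stopping early tends to zero. The tree has at most $e^{2KH(r)}$ internal nodes at each depth, and therefore at most $s$ leaves for small $\eta$. Thus $\mathrm{opt}_s\le1/10$.

Since $\lambda\le s^{-1/2}=o(\eta^2)$, equation (4) shows that at every open node a new decoy has $2+o(1)$ times the score of a useful attribute. Lemma 6.1 gives
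$$\ln|T|\ge\frac{H(r')G(r)}{90\,\eta^2G(r')}\ge\frac{bH(r)}{90\,\eta^2}\ge\frac{b\ln s}{9000}.\qquad\square$$

**Proof of (b):** Use $s-1$ useful Boolean attributes. Each is always 0 in class 0, and is 1 with probability $2/(s-1)$ in class 1. The decision list that looks for a 1 has $s$ leaves and error at most $e^{-2}/2<1/10$.

At an open node, such an attribute is 1 with probability $O(1/s)$, and otherwise moves $q$ by $O(1/s)$. Its gain is therefore $O(1/s)$. Take $r'=(1/2,1/2)$ and $\delta^2=A/s$. By (4), a new decoy has larger gain if the constant $A$ is large enough. All branches are binary, so they have the same price and the same linear charge. Lemma 6.1 gives $\ln|T|=\Omega(s)$. $\square$

**Proof of (c):** Let $s$ be even, and divide $[1/10,9/10]$ into $s-2$ equal intervals, assigned alternately to the two classes. The useful attribute lies in $[0,1]$. In each class it has density 2 on that class's intervals and density 1 outside $[1/10,9/10]$. A tree of binary thresholds with $s$ leaves has error $1/10$.

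At an open node, a threshold outside $[1/10,9/10]$ has gain zero. For a threshold inside, the two class-conditional distribution functions lie in $[1/10,9/10]$ and differ by $O(1/s)$. Such a threshold moves $q$ by $O(1/s)$ and has gain $O(1/s^2)$.

Take $r'=(1/2,1/2)$ and $\delta=A/s$. By continuity, the price of a decoy is at most a constant $B\ge1$ times the price of any inside threshold. Choose $A$ so that a new decoy has more than $B$ times the gain of every threshold. If $\Delta'>B\Delta$, then $\Delta'-\lambda>B(\Delta-\lambda)$. So the decoy beats every threshold of nonnegative score, and Lemma 6.1 gives $\ln|T|=\Omega(s^2)$. $\square$

A different decoy shows that the exponent in Theorem 4.1 must depend on $\epsilon$.

**Proposition 6.2** *Let $I$ be entropy, $G=H$, $\lambda\ge0$ and $0<\epsilon\le1/20$. For arbitrarily large $s$ there is a two-class naive Bayes distribution, with $\mathcal H$ closed, on which every $(I,G,\lambda)$-greedy tree with error at most $\mathrm{opt}_s+\epsilon$ has at least $s^{1/(480\epsilon)}$ leaves.*

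**Proof:** Let $K$ be large and odd, and let $s=2^K$. Use $K$ Boolean attributes that agree with the class with probability $1/2+\eta$, where $\eta=4\epsilon/\sqrt K$. By the central limit theorem their majority has error at most $1/2-2\epsilon$.

Put $a=30\eta^2$ and add $\lceil1/a\rceil$ four-valued decoys. With probability $a$ a decoy takes one of two values that identify the class. Otherwise it takes one of two other values uniformly.

At a node with $q=1/2$, an untested Boolean attribute has gain at most $4\eta^2$ and price $\ln2$. If its score is nonnegative then $\lambda\le4\eta^2$. A new decoy has price at most $2\ln2$ and then has numerator $a\ln2-3\lambda>8\eta^2$. So the greedy tree tests only decoys until the class is revealed or the decoys run out.

Each decoy has entropy at least $\ln2$. By (1), the expected number $t$ of decoys tested up to that point is at most $\log_2|T|$. Each of the two stopping events has probability at most $at$, so $\mathrm{err}(T)\ge1/2-at$. Error at most $1/2-\epsilon$ requires $\log_2|T|\ge\epsilon/a=K/(480\epsilon)$. $\square$

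## 7 Additive Regression

The same argument applies to regression. Let the attributes be independent, and let $f(x)=\mathbb E[y\mid x]=\sum_jf_j(x_j)$ with $\mathbb Ef^4\le1$. Take $\Delta$ to be the reduction in variance, put $\lambda=\tau$, and label leaves by their means. The *risk* of a tree is its mean squared distance from $f$.

Known rates for CART on additive models allow dependent attributes, but assume bounded variation [12] or a sufficient impurity decrease on every box [14]. The following comparison needs no regularity of the components.

**Theorem 7.1** *Let $\mathcal H$ be closed, $s\ge2$, $0<\epsilon\le1$ and $N\ge s^{54R(G)/\epsilon^3}$. Run on the distribution itself, the priced growth procedure produces at most $N$ leaves, and its risk exceeds that of any tree with at most $s$ leaves by at most $\epsilon$.*

**Proof:** The total gain is at most $\mathrm{Var}f\le1$, so Lemma 5.1 holds with $\ln c$ replaced by 1. Take $\rho=\epsilon/(3\ln s)$. The leaves of $T'$ with $p_\ell<\tau$ have total probability at most $\epsilon^2/9$. By the Cauchy–Schwarz inequality they contribute at most $\epsilon/3$ to the risk.

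Condition on any other leaf, and let $P$ be the resulting product distribution. For a tree $U$ with at most $s$ leaves,
$$\sum_{v\in L(U)}P(v)\big(\mathbb E[f\mid v]-\mathbb Ef\big)^2=\sum_j\sum_{v\in L(U)}P(v)\big(\mathbb E[f_j\mid v_j]-\mathbb Ef_j\big)^2.$$
Indeed, a split on attribute $j$ changes only the conditional mean of $f_j$, and so increases both sides equally. By (2) the right side is $\sum_j\mathbb E\,\Delta(\pi_j)$, which is at most $\rho\ln s+\tau s$ exactly as in (3).

So on this leaf $U$ improves on the best constant by at most $\rho\ln s+\tau s\le2\epsilon/3$. Averaging over the leaves bounds the risk of $T'$, and the risk of $T$ is no larger. $\square$
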